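# On the Stability of Consistent Pairwise Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms that turn a similarity graph on $n$ items into a clustering and are *consistent*: an input that already is a clustering is returned unchanged. We ask how many pairs of the output can change when $\sigma$ pairs of an arbitrary input are relabeled. The answer depends on randomization. i. The classical Pivot algorithm, run with one random order on two graphs chosen independently of that order, changes at most $18\sigma$ pairs in expectation. ii. For deterministic algorithms, the best worst-case bound for each given $\sigma$ is $\Theta(n\sqrt\sigma)$. If the algorithm must also be an $\alpha$-approximation for correlation clustering, with $\alpha\ge5$ and $\sigma\ge n/\alpha$, the best bound is $\Theta(n\sqrt\sigma+n^2/\alpha)$. The lower bounds come from the Borsuk–Ulam theorem and hold regardless of running time. The upper bounds are attained in polynomial time.

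## 1. Introduction

In Entity Resolution, a classifier marks pairs of records as matching or not, and a second step turns these marks, which need not be transitive, into a partition of the records. When the classifier is retrained, some marks change. One would like the partition to change by a comparable amount, because every pair that is newly joined or separated has to be handled downstream. The same need arises when communities are extracted from successive snapshots of a social network.

Pasteris, Vitale, Gentile and Herbster (2018) isolate this second step. They call it *consistent* if it leaves clusterings unchanged, and they give a deterministic consistent algorithm, RGCA, whose output is close to a clustering $\mathcal D$ whenever its input is close to $\mathcal D$. Geometrically, a consistent algorithm is a retraction of the Hamming cube of graphs onto the set of clusterings, and their theorem is a continuity estimate at the points of that set. It does not say that two nearby graphs receive nearby outputs when both are noisy.

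In this paper we ask whether a consistent algorithm can be continuous *everywhere*, with inputs and outputs both measured in Hamming distance.

With randomization it can. We prove that Pivot is Lipschitz in expectation, with a constant that depends on neither the number of items nor the degrees.

Without randomization it cannot, even coarsely. Moving one item may change $n-1$ pairs, so the natural hope is that $\sigma$ relabelings change $O(\sigma+n)$ pairs. We show that the truth is $\Theta(n\sqrt\sigma)$. Accuracy makes matters worse. For every deterministic algorithm with a guarantee like that of RGCA, some $n$ relabelings change a constant fraction of all pairs in the output.

**Related work.** Finding the clustering nearest to a graph is the correlation clustering problem of Bansal et al. (2004). Pivot and its approximation factor 3 are due to Ailon et al. (2008). The closest predecessor of our first result, besides Pasteris et al. (2018), is Ailon and Liberty (2009). They obtain an output whose expected distance to any clustering is at most twice that of the input. This is the Lipschitz inequality, with a better constant than ours, in the special case where one of the two graphs is a clustering.

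For arbitrary graphs, Censor-Hillel et al. (2016) show that an edge update changes the pivot status of at most one item in expectation. Yoshida et al. (2009) and Dalirrooyfard et al. (2024) bound the expected number of dependency paths leaving an edge, the latter by a martingale argument to which our potential function is related. These results count items or paths. They do not give a constant bound on pairs, since one change of pivot can alter $\Theta(n^2)$ pairs.

Sensitivity of graph algorithms in general is studied by Varma and Yoshida (2021) and Kumabe and Yoshida (2023). Yoshida and Zhou (2021) separate deterministic from randomized sensitivity for matchings. Dynamic correlation clustering aims at few reassignments per item (Cohen-Addad et al., 2022, who use "consistent" in that other sense) or at small update time (Cao et al., 2025; Braverman et al., 2026). Dynamic algorithms may consult their previous output, whereas ours see only the current graph.

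Two of our tools come from elsewhere. The differential equations in Lemma 9 are the rate equations of random sequential adsorption (see Evans, 1993). The use of Borsuk–Ulam to quantify discontinuity goes back to Dubins and Schwarz (1981), and related topological arguments limit replicable learning (Dixon et al., 2023; Chase et al., 2024). To our knowledge, neither the Lipschitz property of Pivot nor the deterministic rates were known.

## 2. Preliminaries and Notation

Let $V=\{1,\dots,n\}$. A *similarity graph* is a simple graph on $V$. We write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. A *clustering* is a partition of $V$, identified with the graph that joins items in the same cluster.

The Hamming distance $\mathrm{HA}(G,G')$ is the number of unordered pairs that are edges of exactly one of $G,G'$. (Pasteris et al. count ordered pairs, which doubles it.) For clusterings, the misclassification distance is
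$$\mathrm{ER}(\mathcal C,\mathcal D)=\min_g\sum_{D\in\mathcal D}|D\setminus g(D)|,$$
where $g$ ranges over bijections from $\mathcal D$ to $\mathcal C$ after padding with empty clusters. Note that $\mathrm{HA}\le n\,\mathrm{ER}$. We put $\mathrm{OPT}(G)=\min_{\mathcal D}\mathrm{HA}(G,\mathcal D)$, the minimum being over clusterings.

A clustering algorithm $A$ maps similarity graphs to clusterings. It is *consistent* if $A(\mathcal D)=\mathcal D$ for every clustering $\mathcal D$. A deterministic $A$ is *$\alpha$-approximate* if $\mathrm{HA}(A(G),G)\le\alpha\,\mathrm{OPT}(G)$ for all $G$, which implies consistency. The guarantee of RGCA (Pasteris et al., 2018, Theorem 4) has the form
$$\mathrm{ER}(A(G),\mathcal D)\le\gamma\min_{j}\Big(\frac{\mathrm{HA}(G,\mathcal D)}{d_j}+\sum_{i<j}d_i\Big)\tag{1}$$
for all $G$ and $\mathcal D$. Here $d_1\le d_2\le\cdots$ are the cluster sizes of $\mathcal D$, and $\gamma\ge1$ is a constant.

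### 2.1. Stability settings

We consider two settings.

1. A randomized algorithm is run on $G$ and $G'$ with the same random bits, and the graphs do not depend on these bits. We bound the expected distance between the outputs (Section 3).

2. For a deterministic algorithm $A$, we consider the *modulus*
$$\omega_A(\sigma)=\max\{\mathrm{HA}(A(G),A(G')):\ \mathrm{HA}(G,G')\le\sigma\}.$$
We bound it from below (Section 4) and from above (Section 5).

Proofs are deferred to Appendix A.

## 3. Stability with Randomization

Algorithm 1 recalls Pivot. It is consistent for every order, and $\mathbb E\,\mathrm{HA}(\mathrm{Piv}(G),G)\le3\,\mathrm{OPT}(G)$ (Ailon et al., 2008).

> **Algorithm 1** Pivot.
>
> **Input:** Similarity graph $G$; a uniformly random order of $V$.
>
> **Initialization:** $W\leftarrow V$.
>
> **While** $W\neq\emptyset$:
> 1. Let the *pivot* $p$ be the first item of $W$;
> 2. Form the cluster $N[p]\cap W$ and remove it from $W$.
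>
> **Output:** The resulting clustering $\mathrm{Piv}(G)$.

**Theorem 1** *For all similarity graphs $G,G'$ on $V$, if both runs use the same random order, then*
$$\mathbb E\,\mathrm{HA}(\mathrm{Piv}(G),\mathrm{Piv}(G'))\le18\,\mathrm{HA}(G,G').$$

To see what has to be controlled, let $G$ be a star with center $x$ plus an isolated item $u$, and let $G'$ add the edge $ux$. If the order starts with $u,x$, the outputs differ on $\Theta(n^2)$ pairs. This happens with probability $\Theta(n^{-2})$, so there is no room to spare. In general a disagreement between the runs cascades through clusters of many sizes, and paying a constant for each scale would give a logarithm. Our proof first bounds a whole cascade by a potential with a free time parameter. It then chooses that parameter according to the time at which the cascade starts.

Theorem 1 yields a version of (1) in which the reference graph need not be a clustering. Let $u_s(\mathcal C)$ be the number of items in clusters of $\mathcal C$ of size less than $s$.

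**Corollary 2** *In the setting of Theorem 1, for every $s\ge1$,*
$$\mathbb E\,\mathrm{ER}(\mathrm{Piv}(G'),\mathrm{Piv}(G))\le\frac{144}{s}\,\mathrm{HA}(G,G')+\mathbb E\,u_s(\mathrm{Piv}(G)).$$

Taking $G=\mathcal D$ and $s=d_j$ gives back (1) in expectation.

Since one order serves all graphs at once, we can also cluster many snapshots jointly.

**Corollary 3** *Given graphs $G_1,\dots,G_r$ on $V$ and weights $w_{ij}\ge0$, one can compute in randomized polynomial time clusterings $\mathcal C_1,\dots,\mathcal C_r$ for which*
$$\sum_i\mathrm{HA}(\mathcal C_i,G_i)+\sum_{i<j}w_{ij}\,\mathrm{HA}(\mathcal C_i,\mathcal C_j)$$
*is, in expectation, at most 21 times its minimum over clusterings.*

## 4. From Accuracy to Instability

A deterministic consistent algorithm has $\omega_A(1)\ge n-1$. Indeed, as edges are deleted one at a time from the complete graph, the output must at some point stop being a single cluster. This only reflects the granularity of clusterings. The next theorem shows that an accurate algorithm can be forced to make many such jumps in immediate succession.

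**Theorem 4** *Let $n\ge6$, and let $1\le\ell\le n/4$ be an integer. For every deterministic clustering algorithm $A$, at least one of the following holds:*

*(i) there are a graph $G$ and a clustering $\mathcal D$ with at most two clusters such that $\mathrm{HA}(G,\mathcal D)\le\ell n$ and $\mathrm{HA}(A(G),\mathcal D)>n^2/32$;*

*(ii) $\omega_A(\ell)\ge\ell n/24$.*

Suitable choices of $\ell$ give our lower bounds. All hidden constants are absolute.

**Theorem 5** *Let $n\ge6$, let $A$ be deterministic and consistent, and let $1\le\sigma\le\binom n2$ be an integer.*

*(a) $\omega_A(\sigma)\ge n\sqrt\sigma/192$.*

*(b) If $A$ is $\alpha$-approximate, then $\omega_A(\sigma)=\Omega(\min\{n\sigma,\ n^2/\alpha\})$.*

*(c) If $A$ satisfies (1) and $n\ge(64\gamma)^2$, then $\omega_A(n)=\Omega(n^2/\gamma^2)$.*

Take $\sigma=n$, a vanishing fraction of all pairs. Pivot changes $O(n)$ pairs in expectation. In the worst case, every deterministic consistent algorithm changes $\Omega(n^{3/2})$ pairs. RGCA and every deterministic constant-factor approximation change $\Omega(n^2)$.

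Consistency alone already rules out uniform continuity in the normalized distance $\mathrm{HA}/n^2$.

**Corollary 6** *For every sequence $(A_n)$ of deterministic consistent algorithms, with $A_n$ acting on $n$ items, there is $\varepsilon>0$ such that, for every $\delta>0$, we have $\omega_{A_n}(\delta n^2)\ge\varepsilon n^2$ for infinitely many $n$.*

## 5. A Matching Deterministic Algorithm

For a graph $G$ with edge set $E$, let
$$\rho(G)=\min_x\Big(\sum_{uv\in E}x_{uv}+\sum_{uv\notin E}(1-x_{uv})\Big),$$
where $x$ ranges over $[0,1]$-valued pseudometrics on $V$. This is a linear program, and $\rho(G)\le\mathrm{OPT}(G)$. Charikar et al. (2005) give a deterministic polynomial-time algorithm that returns a clustering $\mathcal R(G)$ with $\mathrm{HA}(\mathcal R(G),G)\le4\rho(G)$.

The jumps of $\mathcal R$ can be large only where $\rho$ is large. Algorithm 2 therefore dissolves the clustering gradually as $\rho$ grows.

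> **Algorithm 2** Round and Dissolve.
>
> **Input:** Similarity graph $G$; integer parameter $\beta\ge1$.
> 1. Compute $\rho(G)$ and $\mathcal R(G)$;
> 2. Set $s\leftarrow\min\{n,\lfloor\beta\rho(G)/n\rfloor\}$;
> 3. In $\mathcal R(G)$, turn items $1,\dots,s$ into singletons.
>
> **Output:** The resulting clustering $A_\beta(G)$.

**Theorem 7** *Algorithm 2 is deterministic, runs in polynomial time, and is $(\beta+4)$-approximate. For every $\sigma\ge1$,*
$$\omega_{A_\beta}(\sigma)\le\frac{8n^2}{\beta}+(\beta+5)\sigma+n.$$

Fix $n\ge6$ and $1\le\sigma\le\binom n2$. Choosing $\beta=\lfloor n/\sqrt\sigma\rfloor$ matches Theorem 5(a), so among deterministic algorithms
$$\min_{A\text{ consistent}}\omega_A(\sigma)=\Theta(n\sqrt\sigma).$$
For $\alpha\ge5$ and $\sigma\ge n/\alpha$, choosing $\beta=\lfloor\min\{\alpha-4,\ n/\sqrt\sigma\}\rfloor$ matches parts (a) and (b) together:
$$\min_{A\ \alpha\text{-approximate}}\omega_A(\sigma)=\Theta\Big(n\sqrt\sigma+\frac{n^2}{\alpha}\Big).$$
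The parameter has to depend on $\sigma$. By Corollary 6, no deterministic consistent algorithm has modulus $O(n\sqrt\sigma)$ for all $\sigma$ simultaneously.

## 6. Conclusions and Further Research

We have determined, up to constant factors, how stable a consistent clustering algorithm can be in Hamming distance:

1. With shared randomness, the expected change in the output is proportional to the change in the input, and Pivot achieves this.
2. Without randomness, the optimal change is $\Theta(n\sqrt\sigma)$, and requiring accuracy can raise it further.

Two questions remain open. i. What is the best randomized Lipschitz constant? We do not expect 18 to be tight. ii. What is the best modulus of deterministic $\alpha$-approximate algorithms when $\sigma<n/\alpha$? In particular, can a deterministic constant-factor approximation move only $O(1)$ items per relabeled pair?

## Appendix A. Proofs

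### A.1. Proof of Theorem 1

Generate the order by giving each item an independent exponential clock of rate 1, shared by all runs. An item is *alive* until it is placed in a cluster. It becomes a pivot if its clock rings while it is alive. Thus each alive item becomes a pivot at rate 1, and after each ring the clocks that have not rung are again independent exponentials.

For a graph $H$ on a subset of $V$, regard $\mathrm{Piv}(H)$ as its set of co-clustered pairs, and define
$$\Delta(H,H')=\mathbb E\,|\mathrm{Piv}(H)\,\triangle\,\mathrm{Piv}(H')|,\qquad f(H,x)=\Delta(H,H-x).$$
The function $\Delta$ obeys the triangle inequality.

Given $(H,x)$, let $d=|N(x)|$. For $y\in N(x)$ let
$$a_y=|N(y)\setminus N[x]|,\qquad b_y=|N(y)\cap N(x)|\le d-1.$$
Put
$$a=\sum_{y\in N(x)}a_y,\qquad c=a+\frac{d^2}2,\qquad\Phi_t(H,x)=\frac2t+3d+tc.$$
Since $a$ counts the induced paths $x,y,z$, deleting items other than $x$ cannot increase $\Phi_t(H,x)$.

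**Lemma 8** *For all $H$, $x$ and $t>0$, we have $f(H,x)\le\Phi_t(H,x)$.*

**Proof** We use induction on the number $k$ of items of $H$. If $d=0$ then $f=0$, so assume $d\ge1$. Order $N(x)$ uniformly at random, independently of the clocks. Let $H_y$ be $H$ with $x$ and all predecessors of $y$ in this order deleted.

Condition on the first item $p$ of $H$ to ring.

- If $p\notin N[x]$, both runs form the cluster $N[p]$, and the remaining cost is $f(H-N[p],x)$.
- If $p=y\in N(x)$, the two clusters differ in the $1+a_y+b_y$ pairs containing $x$, and the remaining graphs are equal.
- If $p=x$, the cost is at most $\binom{d+1}2+\Delta(H-N[x],H-x)$. Deleting the neighbors of $x$ one at a time bounds the last term by $\sum_y\mathbb E f(H_y,y)$.

For a function $\varphi$ of pairs $(H,x)$, define
$$\mathcal L\varphi=\sum_{p\notin N[x]}\big(\varphi(H-N[p],x)-\varphi(H,x)\big)-(d+1)\varphi(H,x)+\sum_{y\in N(x)}\mathbb E\,\varphi(H_y,y).$$
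The immediate costs above sum to at most $a+d^2+\binom{d+1}2=c+d^2+d/2$. Applying the induction hypothesis to the smaller graphs gives, for every $s>0$,
$$k f(H,x)\le c+d^2+\frac d2+k\Phi_s+\mathcal L\Phi_s.\tag{2}$$

We now evaluate $\mathcal L$ on each ingredient of $\Phi_s$. Clearly $\mathcal L1=-1$.

*The degree.* For $p\notin N[x]$ let $e_p=|N(p)\cap N(x)|\le d$, so that $\sum_pe_p=a$. Deleting $N[p]$ lowers $d$ by $e_p$ and lowers $d^2$ by at least $de_p$. The degree of $y$ in $H_y$ is $a_y$ plus a uniform element of $\{0,\dots,b_y\}$. Hence
$$\mathcal Ld=-a-(d+1)d+\sum_y\Big(a_y+\frac{b_y}2\Big)\le-\frac{d^2+3d}2,$$
$$\mathcal L(d^2)\le-da-d^3+\sum_y\Big(a_y^2+a_yb_y+\frac{b_y(2b_y+1)}6\Big).$$

*The induced paths.* An induced path $x,y,z$ contributes $-|N[x]\cup N[y]\cup N[z]|$ to the first two terms of $\mathcal La$. This is at most $-(a_y+b_y)-|N(z)\setminus N[y]|$.

The third term of $\mathcal La$ counts the induced paths $y,z,w$ of $H-x$ with $y\in N(x)$, each weighted by the probability that it lies in $H_y$. There are three kinds.

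- Paths with $z\notin N(x)$ are cancelled by the terms $-|N(z)\setminus N[y]|$ above.
- Paths with $z\in N(x)$ and $w\notin N(x)$ have weight $1/2$, and there are at most $\sum_za_zb_z$ of them.
- Paths with $z,w\in N(x)$ have weight $1/3$, and there are at most $\sum_yb_y(d-1-b_y)$ of them.

Therefore
$$\mathcal La\le\sum_y\Big(-a_y^2-\frac{a_yb_y}2+\frac{b_y(d-1-b_y)}3\Big).$$

*Combining.* For $b\ge0$ we have
$$\frac{b(d-1-b)}3+\frac{b(2b+1)}{12}\le\frac{bd}3-\frac{b^2}6\le\frac{d^2}6.$$
Together with $\sum_ya_y^2\ge a^2/d$, this gives
$$\mathcal Lc\le-\frac{a^2}{2d}-\frac{da}2-\frac{d^3}3\le-\frac{c^2}{2d}.$$
Since $\partial_s\Phi_s=c-2/s^2$, we obtain
$$c+d^2+\frac d2+\mathcal L\Phi_s+\partial_s\Phi_s\ \le\ 2c-\frac{sc^2}{2d}-\frac{d^2}2-\frac2{s^2}\ \le\ \frac{2d}s-\frac{d^2}2-\frac2{s^2}\ \le\ 0.$$
So (2) yields $kf(H,x)\le k\Phi_s-\partial_s\Phi_s$ for all $s>0$. Multiplying by $e^{-k(s-t)}$ and integrating over $s>t$ gives $f(H,x)\le\Phi_t$. ∎

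The next lemma controls $\Phi_t$ on the graph that is alive at time $t$. Consider one run of Pivot, and let $W_t$ be the set of items alive just before time $t$. Let $M_j(y,t)$ be the number of sequences $y_0,\dots,y_j$ in $W_t$, with repetitions allowed, such that
$$y_0=y,\qquad y_i\in N[y_0]\cup\dots\cup N[y_{i-1}]\quad(1\le i\le j).$$
Put
$$\Psi_t(y)=\frac2tM_0(y,t)+3M_1(y,t)+tM_2(y,t),$$
which is zero if $y\notin W_t$.

For $y\in W_t$, compute $d$ and $a$ at $y$ in the graph induced on $W_t$. Then $M_1=d+1$ and $M_2=M_1^2+a$, so $\Psi_t(y)$ is at least the value of $\Phi_t$ at $y$ in that graph. Prepending $y$ to a sequence also shows that
$$\sum_{z\in N[y]}M_j(z,t)\le M_{j+1}(y,t)\qquad(y\in W_t).\tag{3}$$

**Lemma 9** *For every item $y$ and every $j\ge1$,*
$$\int_0^\infty t^{j-1}\,\mathbb EM_j(y,t)\,dt=(j-1)!.\tag{4}$$
*Moreover,*
$$\mathbb E\sup_{t>0}t\Psi_t(y)\le7,\qquad\int_0^\infty t\,\mathbb E\Big[\mathbf 1\{y\in W_t\}\sum_{z\in N[y]}\Psi_t(z)\Big]dt\le7.\tag{5}$$

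**Proof** Let $m_j(t)=\mathbb EM_j(y,t)$. A sequence stops being counted exactly when an alive item of $N[y_0]\cup\dots\cup N[y_j]$ rings. The rate of this event is the number of extensions of the sequence by one item. Hence $m_j'=-m_{j+1}$. Since $m_0(0)=1$ and $m_j(t)\le n^je^{-t}$, repeated integration by parts gives (4).

As $M_j(y,\cdot)$ is nonincreasing, $t^jM_j(y,t)\le j\int_0^\infty s^{j-1}M_j(y,s)\,ds$ for $j\ge1$. Thus $\mathbb E\sup_tt^jM_j(y,t)\le j!$, and the first quantity in (5) is at most $2+3+2$. By (3), the second is at most $\int_0^\infty(2m_1+3tm_2+t^2m_3)\,dt=7$. ∎

**Lemma 10** *For all $H$ and $x$, we have $f(H,x)\le17\,|N(x)|$.*

**Proof** Write $S=N(x)$ and $d=|S|$. Let $W_t$, $M_j$, $\Psi_t$ and all other neighborhoods refer to the run on $H-x$. In that run, let $T$ be the first time an item of $S$ becomes a pivot, and call this item $Y$. Set $T=\infty$ if there is none. Let $\xi$ be the ring time of $x$. It is independent of that run, and $\Pr(\xi<t)\le t$. The runs on $H$ and $H-x$ form the same clusters before time $\min\{\xi,T\}$.

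If $T<\xi$, the only difference between the outputs is that $x$ joins the cluster of $Y$. This costs $M_1(Y,T)$ pairs. Its expected contribution is at most $\sum_{y\in S}\int\mathbb EM_1(y,t)\,dt=d$.

If $\xi<T$, then $x$ is a pivot in the run on $H$, and from then until time $T$ the alive set of that run is $W_t\setminus S$. We bound the expected contribution of four kinds of pairs.

1. *The cluster of $x$.* If it has $s\le d+1$ items, it contains at most $ds/2$ pairs. Applying (4) with $j=1$ to the run on $H$ gives $\mathbb E[s\,\mathbf 1\{x\text{ is a pivot}\}]=1$. The contribution is at most $d/2$.

2. *Clusters formed strictly between $\xi$ and $T$.* The two runs use the same pivots, and every disputed pair contains some $y\in S$. If $y$ is taken by pivot $p$ at time $t$, it lies in at most $M_1(p,t)$ pairs. By (3) and (4), the contribution is at most $\sum_{y\in S}\int t\,\mathbb EM_2(y,t)\,dt=d$.

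3. *The cluster of $Y$.* It contains at most $M_1(Y,T)^2/2\le M_2(Y,T)/2$ pairs. The contribution is at most $\frac12\sum_{y\in S}\int t\,\mathbb EM_2(y,t)\,dt=d/2$.

4. *Clusters formed after $T$.* The runs continue with fresh shared clocks on $W_T\setminus S$ and $W_T\setminus N[Y]$. Pass from each of these sets to their intersection, one deletion at a time. By Lemma 8 with $t=T$ and the monotonicity of $\Phi_T$, the conditional expected cost is at most
$$\sum_{y\in S}\Psi_T(y)+\sum_{z\in N[Y]}\Psi_T(z).$$
This bound does not depend on $\xi$, so averaging the indicator of $\xi<T$ multiplies it by at most $T$. The first sum then contributes at most $7d$, by the first bound in (5). Each alive $y\in S$ becomes $Y$ at rate at most 1, so the second sum contributes at most $7d$, by the second bound in (5).

The total is at most $d+d/2+d+d/2+14d=17d$. ∎

**Proof** (Theorem 1) By the triangle inequality, we may assume that $G'$ is $G$ plus one edge $uv$. Let $W_t$ refer to the run on $G$. Put $U_t=N[u]\cap W_t$ and $U'_t=N[v]\cap W_t$, with neighborhoods taken in $G$. The two runs agree until the first time $\tau$ at which a pivot is chosen in $N[u]\cup N[v]$.

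If that pivot is neither $u$ nor $v$, both runs form the same cluster. The cluster contains $u$ or $v$, so the runs also agree afterwards.

If the pivot is $u$, its cluster in $G'$ also contains $v$, which costs $|U_\tau|$ pairs. The remaining graphs differ by the deletion of $v$, which by Lemma 10 costs at most $17|U'_\tau\setminus U_\tau|$ in expectation. The case of pivot $v$ is symmetric. Hence
$$\Delta(G,G')\le\mathbb E\int_0^\tau\big(|U_t|+|U'_t|+17\,|U_t\triangle U'_t|\big)\,dt\le18\,\mathbb E\int_0^\tau|U_t\cup U'_t|\,dt.$$
The last expectation equals 1, because $|U_t\cup U'_t|$ is the rate at which the almost surely finite time $\tau$ occurs. ∎

### A.2. Proofs of Corollaries 2 and 3

**Proof** (Corollary 2) By Theorem 1, it suffices to show that all clusterings $\mathcal C,\mathcal D$ satisfy
$$\mathrm{ER}(\mathcal C,\mathcal D)\le\frac8s\,\mathrm{HA}(\mathcal C,\mathcal D)+u_s(\mathcal D).$$
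Match $D\in\mathcal D$ with $C\in\mathcal C$ if $|C\cap D|>\max\{|C|,|D|\}/2$. This is a partial matching. Let $|D|\ge s$, and let $C$ maximize $|C\cap D|$.

- If $D$ is matched, at least $|D|\,|D\setminus C|/2$ pairs inside $D$ are disputed.
- If $|C\cap D|\le|D|/2$, at least $|D|^2/4$ pairs inside $D$ are disputed.
- Otherwise $|C\setminus D|\ge|C\cap D|>|D|/2$, and at least $|D|^2/4$ pairs between $C\cap D$ and $C\setminus D$ are disputed.

In each case, the number of misclassified items of $D$ is at most $4/s$ times the number of disputed pairs meeting $D$. Each pair meets at most two clusters, and the smaller clusters contribute at most $u_s(\mathcal D)$. ∎

**Proof** (Corollary 3) Minimize the objective over arbitrary graphs $X_1,\dots,X_r$ in place of clusterings. This splits into one minimum cut problem for each pair of items. Output $\mathcal C_i=\mathrm{Piv}(X_i)$, using one order for all $i$.

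Theorem 1 gives $\mathbb E\,\mathrm{HA}(\mathcal C_i,\mathcal C_j)\le18\,\mathrm{HA}(X_i,X_j)$. Passing through $\mathrm{Piv}(G_i)$ gives $\mathbb E\,\mathrm{HA}(\mathcal C_i,G_i)\le18\,\mathrm{HA}(X_i,G_i)+3\,\mathrm{OPT}(G_i)$. Both the relaxed optimum and $\sum_i\mathrm{OPT}(G_i)$ are at most the true optimum, so the factor is $18+3$. ∎

### A.3. Proof of Theorem 4

We use the Borsuk–Ulam theorem: every continuous odd map from the unit sphere $S^\ell\subset\mathbb R^{\ell+1}$ to $\mathbb R^\ell$ has a zero.

**Proof** Assume that (i) fails.

*A grid of graphs.* Let $m=\lfloor n/2\rfloor$, and call the $q=n-m\ge n/2$ items $m+1,\dots,n$ *anchors*. For $x\in\{0,\dots,n\}^m$, set $x_i=n$ for every anchor $i$. Let $G(x)$ join $i$ and $j$ exactly when
$$\mathbf 1\{j\le x_i\}=\mathbf 1\{i\le x_j\}.$$
Changing a coordinate by one changes at most one pair, so $\mathrm{HA}(G(x),G(x'))\le\|x-x'\|_1$. If $z\in\{0,n\}^m$, then $G(z)$ is a clustering with at most two clusters, and item $i$ is with the anchors exactly when $z_i=n$.

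Call $x$ *admissible* if at most $\ell$ of its coordinates lie outside $\{0,n\}$. Then $\bar x=(n-x_i)_{i\le m}$ is admissible too. Let $z$ be obtained from an admissible $x$ by moving those coordinates into $\{0,n\}$ in any way. We have $\mathrm{HA}(G(x),G(z))\le\ell n$, and therefore
$$\mathrm{HA}(A(G(x)),G(z))\le n^2/32.\tag{6}$$

*Reading off bits.* Let $K(x)$ be a cluster of $A(G(x))$ with the most anchors, say $\lambda q$ of them. At least $(1-\lambda)q^2/2\ge(1-\lambda)n^2/8$ pairs of anchors are separated, so (6) gives $\lambda\ge3/4$. Define $b(x)\in\{0,1\}^m$ by $b_i(x)=\mathbf 1\{i\in K(x)\}$.

Each $i$ with $b_i(x)\ne z_i/n$ forms at least $3n/8$ disputed pairs with the anchors in $K(x)$. By (6), there are at most $n/12$ such indices. The same holds for $\bar x$ and $\bar z$. Hence the vector
$$h(x)=b(x)-b(\bar x)\in\{-1,0,1\}^m$$
has at least $m-n/6\ge n/4\ge\ell$ nonzero entries. It also satisfies $h(\bar x)=-h(x)$.

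Let $r$ be the maximum of $\|b(x)-b(x')\|_1$ over admissible $x,x'$ with $\|x-x'\|_1\le\ell$. The clusters $K(x)$ and $K(x')$ share at least $q/2\ge n/4$ anchors, so $\omega_A(\ell)\ge rn/4$. It remains to prove $r\ge\ell/6$. Suppose instead that $6r+1\le\ell$.

*A sphere of admissible points.* For $\theta\in S^\ell$, the polynomial $P_\theta(t)=\sum_{j=0}^\ell\theta_jt^j$ has at most $\ell$ roots. As $m\ge\ell+1$, the $(\ell+1)$-st smallest of $|P_\theta(1)|,\dots,|P_\theta(m)|$ is a positive continuous function of $\theta$. Let $\eta>0$ be its minimum. Define
$$\zeta_i(\theta)=\frac n2\Big(1+\max\{-1,\min\{1,P_\theta(i)/\eta\}\}\Big),\qquad i\le m.$$
At most $\ell$ coordinates of $\zeta(\theta)$ lie outside $\{0,n\}$, and $\zeta_i(-\theta)=n-\zeta_i(\theta)$.

Round each coordinate of $\zeta(\theta)$ independently to its floor or ceiling, preserving its mean. Call the result $X$, and put $F(\theta)=\mathbb E\,h(X)$. The map $F$ is continuous and odd. All possible values of $X$ are admissible, and any two differ by at most $\ell$ in $\|\cdot\|_1$. Thus $\|F(\theta)-h(x)\|_1\le2r$ for every possible value $x$. In particular, $F(\theta)$ and $h(x)$ differ by more than $1/3$ in at most $6r$ coordinates.

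*Reducing the dimension.* Let $\psi:[-1,1]\to[-1,1]$ be continuous and odd, with $\psi(t)=j$ whenever $j\in\{-1,0,1\}$ and $|t-j|\le1/3$. Apply it coordinatewise. Then $\psi(F(\theta))$ agrees with $h(x)$ outside at most $6r<\ell$ coordinates. So it is nonzero, and it lies in the span of $h(x)$ and at most $6r$ standard basis vectors.

There are finitely many such spans, each of dimension at most $6r+1\le\ell$. A generic linear map $\Lambda:\mathbb R^m\to\mathbb R^\ell$ is injective on each of them. Then $\Lambda\circ\psi\circ F$ is a continuous odd map from $S^\ell$ to $\mathbb R^\ell$ with no zero. This contradicts Borsuk–Ulam, so (ii) holds. ∎

### A.4. Proofs of Theorem 5 and Corollary 6

**Proof** (Theorem 5) (a) Apply Theorem 4 with $\ell=\max\{1,\lfloor\sqrt\sigma/4\rfloor\}$, so that $\sqrt\sigma/8\le\ell\le\min\{\sqrt\sigma,n/4\}$.

In case (ii), $\omega_A(\sigma)\ge\omega_A(\ell)\ge n\sqrt\sigma/192$.

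In case (i), consistency gives $\mathrm{HA}(A(G),A(\mathcal D))>n^2/32$. We can pass from $G$ to $\mathcal D$ in at most $\lceil\ell n/\sigma\rceil\le2n/\sqrt\sigma$ steps, each relabeling at most $\sigma$ pairs. Hence $\omega_A(\sigma)\ge n\sqrt\sigma/64$.

(b) If $\alpha>n/64$, the claim follows from (a). Otherwise take $\ell=\min\{\sigma,\lfloor n/(64\alpha)\rfloor\}$. Whenever $\mathrm{HA}(G,\mathcal D)\le\ell n$, we have $\mathrm{HA}(A(G),\mathcal D)\le(\alpha+1)\ell n\le n^2/32$. So (i) fails, and (ii) gives the claim.

(c) Take $\ell=\lfloor n/(64\gamma)^2\rfloor$. Let $\mathcal D$ have at most two clusters, and let $\mathrm{HA}(G,\mathcal D)\le\ell n$. In (1), use $j=1$ if $d_1\ge\sqrt{\ell n}$. Otherwise use $j=2$, for which $d_2\ge n/2$. Either way,
$$\mathrm{ER}(A(G),\mathcal D)\le2\gamma\sqrt{\ell n}\le n/32.$$
Since $\mathrm{HA}\le n\,\mathrm{ER}$, case (i) fails, and (ii) gives the claim. ∎

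**Proof** (Corollary 6) If $\varepsilon=1/32$ does not work, there is $\delta_0\in(0,1/4]$ such that $\omega_{A_n}(\delta_0n^2)<n^2/32$ for all large $n$. By consistency, case (i) of Theorem 4 then fails for $\ell=\lfloor\delta_0n\rfloor$. So $\omega_{A_n}(n)\ge\delta_0n^2/48$ for all large $n$. For any $\delta>0$ we eventually have $n\le\delta n^2$, so $\varepsilon=\delta_0/48$ works. ∎

### A.5. Proof of Theorem 7

**Proof** Turning one item into a singleton changes fewer than $n$ pairs. Hence
$$\mathrm{HA}(A_\beta(G),G)\le4\rho(G)+\beta\rho(G)\le(\beta+4)\,\mathrm{OPT}(G).$$

Let $\mathrm{HA}(G,G')\le\sigma$ with $\rho(G)\le\rho(G')$. Relabeling one pair changes the objective of the linear program by at most 1 at every feasible point, so $\rho(G')\le\rho(G)+\sigma$.

If $\rho(G)\ge n^2/\beta$, both outputs consist of singletons and are equal. Otherwise,
$$\mathrm{HA}(\mathcal R(G),\mathcal R(G'))\le4\rho(G)+\sigma+4\rho(G')\le\frac{8n^2}\beta+5\sigma.$$
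Turning the same items into singletons in both clusterings does not increase their distance. The run on $G'$ dissolves at most $\beta\sigma/n+1$ further items, which changes at most $\beta\sigma+n$ pairs. Adding the two bounds proves the theorem. ∎
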